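# Offline $Q^*$ Estimation with Calibrated Diffusion Models: Exact Minimax Rates Uniformly over All Bounded Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiao, Kang, Yang and Zhong (2026) estimate the optimal action-value function $Q^*$ by inserting conditional diffusion models into the Bellman equation. With $n$ observations and $\alpha$-Hölder conditional densities, they obtain the error $\widetilde O(n^{-\alpha/(2d_x+d_a+2\alpha)})$ and the lower bound $n^{-\alpha/(d_x+d_a+2\alpha)}$, where $d_x$ and $d_a$ are the state and action dimensions. We show that neither bound is sharp on the Hölder class: the minimax $L^2$ error is of exact order $(1-\gamma)^{-1}(\log n/n)^{\alpha/(d_x+d_a+2\alpha)}$. Moreover, one learned model attains this order simultaneously for all bounded measurable rewards and all policies, so the value functions need not even be continuous. The model is a diffusion model selected under multiscale calibration constraints, and it adapts to $\alpha$. We also determine the minimax error of the simultaneous problem in every $L^q$ norm over states, uniformly over actions. Uniformity over rewards is free up to $q=2+(d_x+d_a)/\alpha$ and has a polynomial cost beyond that point. The exponent of the earlier upper bound is the correct one at $q=\infty$.

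## 1 Introduction

Model-based offline reinforcement learning (RL) first learns a simulator from logged transitions and then solves the Bellman equation in that simulator. The simulator can be reused with new rewards and new policies. The apparent statistical cost is that a transition density depends on more variables than a value function does.

Chen et al. (2026) analyze this approach with conditional diffusion models. Put
$$
d=d_x+d_a,\qquad \theta=\frac{\alpha}{d+2\alpha},\qquad \varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\theta},\qquad b_n=n^{-\frac1{d+d_x+2\alpha}} .
$$
For a total budget of $n$ observations, their Theorem 4.6 bounds the $L^2$ error for $Q^*$ by $(1-\gamma)^{-2}b_n^\alpha\log^{19/2}n$. Their Theorem 4.7 gives the polynomially smaller lower bound $n^{-\theta}$. They attribute the difference to estimating the transition density before the value function.

We show that this step need not cost anything, even when the model must serve every bounded reward. The intuition is as follows. At resolution $h$, a transition kernel is a matrix with $h^{-d}$ rows and $h^{-d_x}$ columns. Estimation in total variation pays for the product of these two numbers. The Bellman equation applies the matrix to one vector at a time, and estimation in the corresponding operator norm pays only for their sum.

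### 1.1 Contribution

- We construct a generative model whose Bellman operator converges at the regression rate, uniformly over all bounded functions and for every sampling distribution.
- We bound the value error uniformly over rewards and policies. We do not need the boundary smoothness, the additional derivatives, or the concentrability of near-greedy policies assumed by Chen et al. (2026).
- We prove lower bounds that match up to constants, including the logarithm and the dependence on $\gamma$.

| Quantity | Chen et al. (2026) | This paper |
|---|---|---|
| Transition operator error in $L^2(\mu)$ | $b_n^{\alpha}\log^{19/2}n$ | $n^{-\theta}$ |
| Bellman residual risk | $(1-\gamma)^{-2}b_n^{2\alpha}\log^{19}n$ | $(1-\gamma)^{-2}n^{-2\theta}$, all rewards |
| $L^2$ value error | $(1-\gamma)^{-2}b_n^{\alpha}\log^{19/2}n$ | $(1-\gamma)^{-1}\varepsilon_n$, all rewards |
| $L^2$ lower bound | $n^{-\theta}$ | $(1-\gamma)^{-1}\varepsilon_n$, one reward |

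**Theorem 1.1 (Informal).** Let $Q_r^*$ be the optimal action-value function for the reward $r$. For $\gamma\in[1/2,1)$ and $1\le q\le\infty$, over the Hölder class of models,
$$
\inf_{\widehat Q}\ \sup_{\text{models}}\ \mathbb E\sup_{0\le r\le1}\Big\|\sup_a|\widehat Q_r-Q_r^*|(\cdot,a)\Big\|_{L^q}\asymp\frac{\varepsilon_n}{1-\gamma}+n^{-\frac{\alpha+d_x/q}{d+d_x+2\alpha}} .
$$
One plug-in estimator attains this order for all $q$. The first term is unavoidable already for a single smooth reward and the $L^1$ loss.

### 1.2 Related Work

**Deep RL.** For a single smooth reward, the exponent $\theta$ is familiar from model-free methods. See Fan et al. (2020) for fitted $Q$-iteration with finitely many actions, Chen and Qi (2022) for policy evaluation, and Maran et al. (2024) for continuous control with simulator access. These results use smoothness of the value functions and are not uniform over bounded rewards. Haußmann et al. (2026) show that greedy policies have infinite density ratios under atomless exploration. They assume a lower bound on the sampling density instead, as we do.

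**Diffusion RL.** The closest work is Chen et al. (2026), whose two-stage design we keep. Cheng et al. (2026) extend that design to soft Bellman equations and also control the operator error through total variation. Tang et al. (2025) prove minimax rates for conditional diffusion models as estimators of conditional distributions.

**Reward-free RL.** In finite models, handling all rewards costs an additional factor equal to the number of states (Jin et al., 2020; Yin and Wang, 2021). Our lower bound for large $q$ adapts the idea of Jin et al. of hiding a complicated transition law at one state. Theorem 1.1 identifies the norms in which this cost appears for smooth kernels.

**Statistical tools.** Choosing the smoothest fit whose residuals pass multiscale tests is an established idea in regression (Davies and Kovac, 2001; Grasmair et al., 2018). Farahmand et al. (2017) and Voloshin et al. (2021) fit models by testing them against value functions. Löffler and Picard (2018) use nets to control empirical transition matrices in spectral norm. Our logarithmic lower bound uses moment-matching priors, a method developed for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011).

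### 1.3 Outlines

Section 2 fixes the setting, Section 3 defines the estimator, Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

## 2 Preliminaries

### 2.1 Markov Decision Process

Let $\mathcal X=[0,1]^{d_x}$, $\mathcal A=[0,1]^{d_a}$ and $\mathcal W=\mathcal X\times\mathcal A$, with $d_x,d_a\ge1$. The discount factor is $\gamma\in[0,1)$. We observe $n$ independent copies of $(W,R,X')$, where $W\sim\mu$. Given $W$, the reward $R\in[0,1]$ has law $\mathcal R(\cdot|W)$ with mean $r_0(W)$, and $X'$ has law $\mathcal P(\cdot|W)$.

For a kernel $K$, write $KV(w)=\int V(y)K(dy|w)$. Test functions $V$ are bounded and universally measurable. All transition and reward kernels below are continuous in total variation, so $KV$ is continuous for them.

**Definition 2.1 (Task).** A *backup* $\Phi$ maps bounded Borel functions on $\mathcal W$ to test functions on $\mathcal X$ and satisfies
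$$
\inf_aQ(x,a)\le\Phi Q(x)\le\sup_aQ(x,a),\qquad |\Phi Q-\Phi Q'|(x)\le\sup_a|Q-Q'|(x,a).
$$
A *task* is a pair $\mathsf t=(r,\Phi)$. Its reward $r$ is either the unknown $r_0$ or a Borel function $\mathcal W\to[0,1]$ supplied to the learner. Its value $Q_{\mathsf t}$ is the fixed point of the $\gamma$-contraction
$$
\mathcal T_{\mathsf t}Q=r+\gamma\mathcal P\Phi Q .
$$

The backup $\sup_aQ(x,a)$ gives $Q_r^*$, and $Q^*=Q^*_{r_0}$. The backup $\int Q(x,a)\pi(da|x)$ gives the value of a policy $\pi$. The backup $\lambda\log\int e^{Q(x,a)/\lambda}da$ gives the soft optimal value.

### 2.2 Diffusion Models

Let $Y$ stand for $X'$ or $R$. It takes values in $\mathcal Y=[0,1]^{d_y}$ with $d_y\le d_x$. Denote its conditional law by $K_0$ and its density by $p(y|w)$. Let $p_t(\cdot|w)$ be the conditional density of $e^{-t}Y+\sigma_tZ$, where $\sigma_t^2=1-e^{-2t}$ and $Z$ is an independent standard Gaussian vector.

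Fix $T_1,\delta>0$ and the times $t_k=T_1+(N-k)\delta$. Given estimates $s=(s_k)_{0\le k<N}$ of the scores $\nabla\log p_{t_k}$, the sampler is
$$
y_{k+1}=e^\delta y_k+2(e^\delta-1)s_k(y_k,w)+\sqrt{e^{2\delta}-1}\,Z_k, \tag{1}
$$
where $y_0,Z_0,Z_1,\dots$ are independent standard Gaussian vectors. Let $K_s(\cdot|w)$ be the law of $y_N$ clipped to $\mathcal Y$. For continuous $s$, this kernel is continuous in total variation by Scheffé's lemma. The denoising score matching loss is
$$
\widehat{\mathcal L}(s)=\sum_{k<N}\sum_{i\le n}\mathbb E_Z\big\|s_k(e^{-t_k}Y_i+\sigma_{t_k}Z,W_i)+Z/\sigma_{t_k}\big\|^2 .
$$

### 2.3 Deep Neural Networks and Function Classes

Each $s_k$ is a ReLU network. Its size is its number of nonzero parameters.

**Definition 2.2 (Hölder Class).** Write $\alpha=m+\upsilon$ with $m\in\mathbb N_0$ and $\upsilon\in(0,1]$. A function on a unit cube belongs to $\mathcal H^\alpha(\Sigma)$ if it has an extension to Euclidean space with two properties: its partial derivatives of order at most $m$ are bounded by $\Sigma$, and those of order $m$ are $\upsilon$-Hölder with constant $\Sigma$.

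**Definition 2.3 (Piecewise Polynomials).** Fix an integer $\ell\ge1$ and put $\kappa=(\ell+1)^d$. For $h=2^{-j}$, partition $\mathcal W$ and $\mathcal Y$ into dyadic cubes of side $h$. The spaces $\mathcal S_h(\mathcal W)$ and $\mathcal S_h(\mathcal Y)$ consist of the functions that are, on each cube, polynomials of degree at most $\ell$ in each variable. On either domain, $\Pi_h$ is the Lebesgue $L^2$ projection onto this space.

There are at most $\kappa$ coefficients per cube. Expanding in Legendre polynomials and applying Cauchy–Schwarz gives $\|\Pi_hf\|_\infty\le\kappa\|f\|_\infty$.

### 2.4 Notations

We write $\operatorname{osc}V=\sup V-\inf V$ and
$$
\|f\|_{q,\infty}=\Big\|\sup_a|f(\cdot,a)|\Big\|_{L^q(\mathcal X)},\qquad \|K\|_{\rm op}=\sup_{\|V\|_\infty\le1}\|KV\|_\infty .
$$
For $q=\infty$, the first norm is the supremum norm. Note that $\|K-K'\|_{\rm op}=2\sup_w\mathrm{TV}(K(\cdot|w),K'(\cdot|w))$.

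All results hold for $n\ge n_0$. The threshold $n_0$ and the constants in $\lesssim$ may depend on the dimensions, on $q$, and on the constants in the assumptions. They do not depend on $n$, $\gamma$, the task, or the candidate class $\mathcal G$ below. Expectations of nonmeasurable suprema are outer expectations.

## 3 Method

We apply the same procedure to $Y=X'$ and to $Y=R$, each time using all $n$ observations. It requires a bound $\Sigma>1$ on the Hölder norm and a range $[\alpha_0,\ell]$ containing $\alpha$, where $0<\alpha_0\le1$.

### 3.1 Optimal Bellman Operator Learning

Let $\mathbb H_n=\{2^{-j}:j\ge0,\ 2^{jd}\le n\}$ be the set of scales.

**Calibration.** For $h\in\mathbb H_n$, fix a $1/2$-net $\mathcal U_h$ inside the supremum-norm unit ball of $\mathcal S_h(\mathcal Y)$. By Lemma E.2(i), we may take $\log|\mathcal U_h|\le2\kappa h^{-d_y}$.

Let $\mathcal I$ be a nonempty family of dyadic cubes of side $h$ in $\mathcal W$. Let $\Gamma_{\mathcal I}$ be the orthogonal projection of $\mathbb R^n$ onto
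$$
\{(g(W_i))_{i\le n}: g\in\mathcal S_h(\mathcal W),\ g=0\text{ outside the cubes of }\mathcal I\}.
$$
Define the residual vector $\xi^K(U)=(U(Y_i)-KU(W_i))_{i\le n}$ and the threshold
$$
\tau(h,k)=k\big[\kappa+\log(eh^{-d}/k)\big]+2\kappa h^{-d_y}+3\log n .
$$
We call $K$ *calibrated* if
$$
\|\Gamma_{\mathcal I}\,\xi^K(U)\|_2\le3\sqrt{\tau(h,|\mathcal I|)}\qquad\text{for all }h\in\mathbb H_n,\ U\in\mathcal U_h\text{ and }\mathcal I. \tag{2}
$$
In words, a local regression of the residuals finds no signal on any collection of cubes.

**Roughness.** Define the seminorm $\omega_h$ and the constant $L$ by
$$
\omega_h(K)=\|K-\Pi_hK\Pi_h\|_{\rm op},\qquad L=2(1+\kappa^2)(2d)^\ell\Sigma .
$$
Let $\mathcal G$ be any finite class of score networks containing the class $\mathcal G_n$ of Lemma 4.2. For $\beta\ge0$, put
$$
\mathcal G(\beta)=\{s\in\mathcal G: K_s\text{ is calibrated and }\omega_h(K_s)\le Lh^\beta\text{ for all }h\in\mathbb H_n\}.
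$$

**Algorithm 1 (Calibrated score matching).**

1. Let $\widehat\beta$ be the largest integer multiple of $1/\log n$ in $[0,\ell]$ for which $\mathcal G(\widehat\beta)$ is nonempty.
2. Let $\widehat s$ minimize $\widehat{\mathcal L}$ over $\mathcal G(\widehat\beta)$, or over $\mathcal G$ if no such $\widehat\beta$ exists. Break ties in a fixed order.
3. Output $\widehat K=K_{\widehat s}$.

The two runs produce $\widehat{\mathcal P}$ and $\widehat{\mathcal R}$. Let $\widehat r(w)$ be the mean of $\widehat{\mathcal R}(\cdot|w)$.

### 3.2 Value Function Learning

For a task $\mathsf t$, put $\widetilde r=r$ if the reward is supplied and $\widetilde r=\widehat r$ otherwise. The learned Bellman operator is
$$
\widehat{\mathcal T}_{\mathsf t}Q=\widetilde r+\gamma\widehat{\mathcal P}\Phi Q .
$$
Let $\widehat Q_{\mathsf t}$ be its fixed point. This step uses only the simulator and needs no further data.

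Our bounds also cover approximate solvers. They hold for every Borel function $\widehat Q_{\mathsf t}$ with values in $[0,(1-\gamma)^{-1}]$ such that
$$
\|\widehat Q_{\mathsf t}-\widehat{\mathcal T}_{\mathsf t}\widehat Q_{\mathsf t}\|_\infty\le n^{-\theta}. \tag{3}
$$

**Remark 3.1.** The rates come from the constraints, and the score matching loss only chooses among feasible networks. We make no claim about the unconstrained minimizer. There are exponentially many constraints, so our results concern statistical error and not computational efficiency.

## 4 Theoretical Analysis

By (3), the residual under the true operator satisfies, pointwise,
$$
|\widehat Q_{\mathsf t}-\mathcal T_{\mathsf t}\widehat Q_{\mathsf t}|\le n^{-\theta}+|\widetilde r-r|+|(\widehat{\mathcal P}-\mathcal P)\Phi\widehat Q_{\mathsf t}|. \tag{4}
$$
The next lemma converts residuals into value errors.

**Lemma 4.1 (Error decomposition).** Suppose that the transition density is at most $\Sigma$. For every task and every bounded Borel $Q$, pointwise,
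$$
|Q-Q_{\mathsf t}|\le|Q-\mathcal T_{\mathsf t}Q|+\frac{\gamma\Sigma}{1-\gamma}\|Q-\mathcal T_{\mathsf t}Q\|_{1,\infty}.
$$

It remains to control the learned kernels on all bounded functions, and to control the oscillation of $\Phi\widehat Q_{\mathsf t}$.

### 4.1 Error Bound for Optimal Bellman Operator Learning

**Assumption 4.1 (Hölder Continuity).** For some unknown $\alpha\in[\alpha_0,\ell]$, the conditional densities of $R$ and $X'$ belong to $\mathcal H^\alpha(\Sigma)$ as functions of $(y,w)$.

**Assumption 4.2 (Coverage).** There is $c_\mu>0$ such that $\mu\ge c_\mu\,\mathrm{Leb}$ on $\mathcal W$.

**Lemma 4.2 (Approximation Error).** There are a time grid and a finite class $\mathcal G_n$ of ReLU score networks such that every $K_0$ satisfying Assumption 4.1 obeys
$$
\min_{s\in\mathcal G_n}\|K_s-K_0\|_{\rm op}\le n^{-\ell}.
$$
They depend only on $n,\alpha_0,\ell,\Sigma$ and the dimensions. The number of steps and the network sizes are polynomial in $n$.

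**Theorem 4.1.** Under Assumption 4.1, for every $\mu$, with probability at least $1-2/n$,
$$
\sup_{\|V\|_\infty\le1}\|(\widehat K-K_0)V\|_{L^2(\mu)}\lesssim n^{-\theta}.
$$

**Theorem 4.2.** Under Assumptions 4.1 and 4.2, the following holds with probability at least $1-2/n$. For every $V$ with $\|V\|_\infty\le1$ and every $u\in(0,1]$,
$$
\sup_a|(\widehat K-K_0)V(x,a)|\lesssim\varepsilon_n+\big(n\max\{u,b_n^{d_x}\}\big)^{-\theta} \tag{5}
$$
for all $x$ outside a set of Lebesgue measure less than $u$. On the same event, for $1\le q\le\infty$,
$$
\sup_{\|V\|_\infty\le1}\|(\widehat K-K_0)V\|_{q,\infty}\lesssim\varepsilon_n+b_n^{\alpha+d_x/q}. \tag{6}
$$

**Remark 4.1.** Theorem 4.1 gives, for all bounded $V$ at once, the classical rate for regressing one response $V(Y)$ on $W$. At $q=\infty$, (6) gives $\sup_w\mathrm{TV}(\widehat K(\cdot|w),K_0(\cdot|w))\lesssim b_n^\alpha$. Thus, under Assumption 4.2, the transition model also has the total variation rate of Chen et al. (2026, Theorem 4.2), uniformly in $w$ and without logarithms.

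### 4.2 Error Bound for Value Function Learning

**Assumption 4.3 (Positive Transition Density).** The transition density is at least $B_l>0$.

**Lemma 4.3.** Suppose that Assumption 4.3 holds and $\|\widehat{\mathcal P}-\mathcal P\|_{\rm op}\le B_l/2$. Then $\operatorname{osc}(\Phi\widehat Q_{\mathsf t})\le6/B_l$ for every task and every $\gamma$.

### 4.3 Main Results

**Theorem 4.3.** Under Assumption 4.1, for every $\mu$,
$$
\mathbb E\sup_{\mathsf t}\|\widehat Q_{\mathsf t}-\mathcal T_{\mathsf t}\widehat Q_{\mathsf t}\|_{L^2(\mu)}^2\lesssim\frac{n^{-2\theta}}{(1-\gamma)^2}.
$$

**Theorem 4.4.** Under Assumptions 4.1–4.3,
$$
\mathbb E\sup_{\mathsf t}\|\widehat Q_{\mathsf t}-Q_{\mathsf t}\|_{L^2(\mu)}\lesssim\frac{\varepsilon_n}{1-\gamma}.
$$
Moreover, for every $q\in[1,\infty]$,
$$
\mathbb E\sup_{\mathsf t}\|\widehat Q_{\mathsf t}-Q_{\mathsf t}\|_{q,\infty}\lesssim\frac{\varepsilon_n}{1-\gamma}+b_n^{\alpha+d_x/q}.
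$$

**Remark 4.2.** The hypotheses of Chen et al. (2026, Theorem 4.6) imply ours. Assumptions 4.1 and 4.3 are among their density conditions. To obtain Assumption 4.2, apply their concentrability condition, with coefficient $C_\delta$, to the constant network $Q=(1-\gamma)^{-1}$. Its comparison policy is uniform, so the resulting successor distribution has density at least $B_l$. Hence $\mu\ge(B_l/C_\delta)\,\mathrm{Leb}$. Their target distributions satisfy $\rho\le C_\delta\mu$, so Theorem 4.4 also bounds their $L^2(\rho)$ loss.

**Remark 4.3.** The task may be chosen after seeing the data. In particular, let $\widehat\pi$ be a Borel policy that is uniformly $n^{-\theta}$-optimal for $r$ in the learned model. Apply Theorem 4.4 to the optimal backup and to the backup of $\widehat\pi$. The triangle inequality then gives the same bounds for $Q_r^*-Q_r^{\widehat\pi}$, uniformly over $r$.

For the lower bounds, fix $\alpha>0$ and $0<B_l<1<B_u$. As in Chen et al. (2026, Theorem 4.7), let $\mathfrak E_\alpha$ be the class of models whose two conditional densities belong to $\mathcal H^\alpha(\Sigma)$ and take values in $[B_l,B_u]$.

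**Theorem 4.5 (Information-theoretic lower bounds).** Let $\mu$ be uniform and $\gamma\in[1/2,1)$. The infima below range over all estimators, possibly randomized.

1. For the single observed reward,
$$
\inf_{\widehat Q}\sup_{\mathfrak E_\alpha}\mathbb E\|\widehat Q-Q^*\|_{L^1(\mathcal W)}\gtrsim\frac{\varepsilon_n}{1-\gamma}.
$$
2. For every $q\in[1,\infty]$,
$$
\inf_{(\widehat Q_r)_r}\sup_{\mathfrak E_\alpha}\mathbb E\sup_{0\le r\le1}\|\widehat Q_r-Q_r^*\|_{q,\infty}\gtrsim\frac{\varepsilon_n}{1-\gamma}+b_n^{\alpha+d_x/q}.
$$

**Remark 4.4.** Theorems 4.4 and 4.5 give Theorem 1.1. We have $b_n^{\alpha+d_x/q}\le n^{-\theta}$ exactly when $q\le2+d/\alpha$. In this range, all bounded rewards together are no harder than one smooth reward. The logarithm is unavoidable even in $L^1$ because $Q^*$ depends on an integral of maxima over continuous actions.

## 5 Conclusion

A model learned without reference to any value function can give exactly minimax estimates of $Q^*$. The same model is optimal for the problem of handling all bounded rewards, in every $L^q$ norm over states. We leave two questions open: whether unconstrained score matching has these properties, and whether a polynomial-time method attains the rates for all $q$.

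# Appendix

## A Bounds on the Score Function

**Proof of Lemma 4.2.** Let $\eta\in(0,1/2)$. Every admissible density is $\alpha_0$-Hölder on its cube with a common constant. Replace $p$ by $(1-\eta)p+\eta$. This costs at most $\eta$ in total variation and ensures $p\ge\eta$.

*Early stopping.* Let $t\le1$, condition on $Z=z$, and put $v=t+\sigma_t\|z\|$. The density of $e^{-t}Y+\sigma_tz$ is $e^{d_yt}p(e^t(y-\sigma_tz)|w)$. If $v\le1$, its support differs from $\mathcal Y$ by a set of volume $O(v)$, and on the common support it differs from $p$ by $O(v^{\alpha_0})$. The total variation distance is therefore $O(v^{\alpha_0})$, a bound that is trivial for $v>1$. Averaging over $z$ gives $\mathrm{TV}(p_t,p)\lesssim t^{\alpha_0/2}$, uniformly in $w$. Take $T_1=\eta^{2/\alpha_0}$.

*Regularity.* Let $m_t(y,w)\in\mathcal Y$ be the posterior mean of $Y$ given $W=w$ and $e^{-t}Y+\sigma_tZ=y$. Then
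$$
\nabla\log p_t(y|w)=\frac{e^{-t}m_t(y,w)-y}{\sigma_t^2}, \tag{7}
$$
and $\nabla_ym_t$ equals $e^{-t}\sigma_t^{-2}$ times the posterior covariance. For $t\ge T_1$, the function $m_t$ is thus $O(T_1^{-1})$-Lipschitz in $y$, and the score is $O(T_1^{-2})$-Lipschitz in $y$. Since
$$
|p(y|w)/p(y|w')-1|\lesssim\eta^{-1}\|w-w'\|^{\alpha_0},
$$
the function $m_t$ is also $\alpha_0$-Hölder in $w$ with constant $O(\eta^{-1})$.

*Networks.* For an integer $N_1$, take the standard simplicial grid of mesh $1/N_1$ on $[-N_1,N_1]^{d_y}\times\mathcal W$. Consider all continuous piecewise linear maps on this grid with nodal values in $\{0,1/N_1,\dots,1\}^{d_y}$, extended by clipping $y$. Let $\mathcal G_n$ consist of all sequences obtained by substituting such maps for the $m_{t_k}$ in (7).

This class is finite. Each nodal basis function is a ReLU network of constant size (Yarotsky, 2018), so the sizes are polynomial in $N_1$.

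Interpolate $m_{t_k}$ and round its nodal values. The clipped region has $p_{t_k}$-probability $O(N_1^{-2})$. Uniformly in $k$ and $w$, the resulting score error in $L^2(p_{t_k})$ is therefore
$$
O\big(T_1^{-2}N_1^{-1}+T_1^{-1}\eta^{-1}N_1^{-\alpha_0}\big).
$$

*Sampling.* Convexity gives $\mathrm{KL}(p_{T_1}\|\mathcal N(0,I))\lesssim\log(1/\eta)$. Apply Lemma E.1 to $p_{T_1}(\cdot|w)$ with $N\delta=2\log(1/\eta)$, taking $N$ and $N_1$ of the order of sufficiently high powers of $1/\eta$. The law of $y_N$ is then within $O(\eta)$ of $K_0(\cdot|w)$ in total variation. Clipping fixes $K_0(\cdot|w)$ and cannot increase this distance. Finally, take $\eta$ to be a small multiple of $n^{-\ell}$. ∎

## B Bounds on Optimal Bellman Operator Learning

Write $\Delta=\widehat K-K_0$. For a function $f$ on $\mathcal W$, put $[f]=(f(W_i))_{i\le n}$ and $\|f\|_n^2=\|[f]\|_2^2/n$.

### B.1 Consequences of Calibration

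**Lemma B.1.** There is an event $\Omega$ of probability at least $1-1/n$ on which, for all $h\in\mathbb H_n$, $U\in\mathcal U_h$ and $\mathcal I$,
$$
\|\Gamma_{\mathcal I}[\Delta U]\|_2^2\le25\,\tau(h,|\mathcal I|),\qquad \omega_h(\Delta)\le4Lh^\alpha. \tag{8}
$$

**Proof.** Condition on the $W_i$. The coordinates of $\xi=\xi^{K_0}(U)$ are independent and centered, and each lies in an interval of length $2$. Let $k=|\mathcal I|$, and let $G$ be an independent standard Gaussian vector in $\mathbb R^n$. As in Hsu et al. (2012), Hoeffding's lemma gives
$$
\mathbb Ee^{\|\Gamma_{\mathcal I}\xi\|^2/4}=\mathbb Ee^{\langle\Gamma_{\mathcal I}G,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Gamma_{\mathcal I}G\|^2/4}\le2^{\kappa k/2}.
$$
Thus $\|\Gamma_{\mathcal I}\xi\|_2>2\sqrt{\tau(h,k)}$ has probability at most $2^{\kappa k/2}e^{-\tau(h,k)}$.

There are at most $(eh^{-d}/k)^k$ families of size $k$, at most $e^{2\kappa h^{-d_y}}$ functions $U$, and at most $n^2$ pairs $(h,k)$. Hence, with probability at least $1-1/n$,
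$$
\|\Gamma_{\mathcal I}\xi^{K_0}(U)\|_2\le2\sqrt{\tau(h,|\mathcal I|)}\quad\text{for all }h,U,\mathcal I. \tag{9}
$$
Let $\Omega$ be this event.

The operator $\Pi_hK_0\Pi_h$ has integral kernel $(\Pi_h\otimes\Pi_h)p$. On each cube of side $h$ in $\mathcal Y\times\mathcal W$, a Taylor polynomial approximates $p$ within $(2d)^\ell\Sigma h^\alpha$. The tensor projection reproduces this polynomial and has norm at most $\kappa^2$. Therefore $\omega_h(K_0)\le Lh^\alpha/2$.

Let $K^\circ$ be the approximation of $K_0$ from Lemma 4.2. Since $h\ge1/n$,
$$
\omega_h(K^\circ)\le Lh^\alpha/2+(1+\kappa^2)n^{-\ell}\le Lh^\alpha .
$$
Also $\|\xi^{K^\circ}(U)-\xi^{K_0}(U)\|_2\le1\le\sqrt{\tau(h,k)}$, so $K^\circ$ is calibrated on $\Omega$.

It follows that on $\Omega$ the kernel $\widehat K$ is calibrated and $\widehat\beta\ge\alpha-1/\log n$. Hence $\omega_h(\widehat K)\le eLh^\alpha$, which gives the second bound in (8). The first follows from (2), (9) and the identity $[\Delta U]=\xi^{K_0}(U)-\xi^{\widehat K}(U)$. ∎

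**Lemma B.2.** On $\Omega$, the following holds for every $h\in\mathbb H_n$.

1. If $\|V\|_\infty\le1$, then $\Delta V$ is within $4Lh^\alpha$ of $\mathcal S_h(\mathcal W)$ in supremum norm.
2. Every seminorm $\mathsf N$ dominated by the supremum norm satisfies
$$
\sup_{\|V\|_\infty\le1}\mathsf N(\Delta V)\le2\kappa\max_{U\in\mathcal U_h}\mathsf N(\Delta U)+4(1+\kappa)Lh^\alpha .
$$

**Proof.** For part 1, use the approximant $\Pi_h\Delta\Pi_hV$.

For part 2, the operator $\Pi_h\Delta\Pi_h$ annihilates $V-\Pi_hV$. Thus
$$
\|\Delta(V-\Pi_hV)\|_\infty\le(1+\kappa)\,\omega_h(\Delta).
$$
Let $S$ be the supremum of $\mathsf N(\Delta U)$ over the unit ball of $\mathcal S_h(\mathcal Y)$. The net property gives $S\le\max_{U\in\mathcal U_h}\mathsf N(\Delta U)+S/2$. Finally, $\mathsf N(\Delta\Pi_hV)\le\kappa S$. ∎

### B.2 Proof of Theorem 4.1

Take $h=2^{-J}$ with $n^{-1/(d+2\alpha)}\le h<2n^{-1/(d+2\alpha)}$. Let $\mathcal I$ contain all cubes of side $h$. Since $d_y\le d$, we have $\tau(h,h^{-d})\lesssim h^{-d}\le nh^{2\alpha}$. On $\Omega$, Pythagoras' identity, (8) and Lemma B.2(1) give
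$$
\|\Delta U\|_n^2\le\frac{25\,\tau(h,h^{-d})}n+(4Lh^\alpha)^2\lesssim h^{2\alpha},\qquad U\in\mathcal U_h. \tag{10}
$$

To pass to $L^2(\mu)$, let $\mathcal F$ be the deterministic class of functions $f$ with $\|f\|_\infty\le2$ that are within $4L2^{-j\alpha}$ of $\mathcal S_{2^{-j}}(\mathcal W)$ for every $0\le j\le J$. On $\Omega$, it contains each $\Delta U$. Following Birman and Solomjak (1967), we construct sets $\mathcal N_j\subset\mathcal S_{2^{-j}}(\mathcal W)$ that approximate $\mathcal F$ within $8L2^{-j\alpha}$.

Start with $\mathcal N_{-1}=\{0\}$. The level-$j$ approximant of any $f\in\mathcal F$ is within $4L2^{-j\alpha}(1+2^{\alpha+1})$ of an element of $\mathcal N_{j-1}$. Cover each ball of that radius in $\mathcal S_{2^{-j}}(\mathcal W)$ at radius $4L2^{-j\alpha}$. By Lemma E.2(i),
$$
|\mathcal N_j|\le|\mathcal N_{j-1}|\,(3+2^{\alpha+2})^{\kappa2^{jd}}.
$$
Hence $\log|\mathcal N_J|\lesssim h^{-d}$. Clip the elements of $\mathcal N_J$ to $[-2,2]$, which does not worsen the approximation.

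Since $e^{-z}\le1-z/2$ on $[0,1]$, each $g\in\mathcal N_J$ satisfies
$$
\mathbb E\exp\big(n\|g\|_{L^2(\mu)}^2/8-n\|g\|_n^2/4\big)\le1 .
$$
Therefore, with probability at least $1-1/n$, all $g\in\mathcal N_J$ satisfy
$$
\|g\|_{L^2(\mu)}^2\le2\|g\|_n^2+\frac{8\log(n|\mathcal N_J|)}n .
$$
Choose $g$ within $8Lh^\alpha$ of $\Delta U$ and use (10). This gives $\max_{U\in\mathcal U_h}\|\Delta U\|_{L^2(\mu)}\lesssim h^\alpha$. Lemma B.2(2) completes the proof. ∎

### B.3 Proof of Theorem 4.2

Let $M$ be the smallest power of two with $M\ge4d\ell^2$. Call a dyadic $h\in[n^{-1/(d+2\alpha)},1]$ *admissible*. For large $n$, both $h$ and $h/M$ then belong to $\mathbb H_n$.

Consider the event that, for every admissible $h$, each dyadic cube of side $h/M$ contains at least $c_\mu n(h/M)^d/2$ sample points. There are at most $2n$ such cubes, and each expected count is $\gtrsim n^{2\theta}$. By Lemma E.2(iii), this event has probability at least $1-1/n$. We work on its intersection with $\Omega$.

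**Step 1: the $k$ worst cubes.** For admissible $h$ and $1\le k\le h^{-d}$, define the seminorm
$$
\mathsf N_{h,k}(f)=\max_{|\mathcal I|=k}\Big(\frac1k\sum_{I\in\mathcal I}\sup_I|f|^2\Big)^{1/2},
$$
where the cubes have side $h$. We claim that
$$
\sup_{\|V\|_\infty\le1}\mathsf N_{h,k}(\Delta V)\lesssim h^\alpha+\sqrt{\frac{\log n+h^{-d_x}/k}{nh^d}} . \tag{11}
$$

Let $U\in\mathcal U_{h/M}$ and $f=\Delta U$. On a cube $I$ of side $h$, Lemma B.2(1) provides a polynomial $g$ with $|f-g|\le4Lh^\alpha$. Choose a dyadic subcube $I'$ of side $h/M$ whose closure contains a maximizer of $|g|$ over $\overline I$. By Lemma E.2(ii), $g$ varies by at most $\frac12\sup_I|g|$ on $\overline{I'}$. The average $\bar f_{I'}$ of $f$ over the sample points in $I'$ therefore satisfies
$$
\sup_I|f|\le2|\bar f_{I'}|+12Lh^\alpha .
$$

Given $k$ cubes $I$, let $\mathcal I'$ be the family of their chosen subcubes, and let $n_{I'}$ be the sample counts. The vectors $[\mathbf 1_{I'}]$ are orthogonal and lie in the range of $\Gamma_{\mathcal I'}$. Bessel's inequality and (8) give
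$$
\sum_{I'\in\mathcal I'}n_{I'}\bar f_{I'}^2\le25\,\tau(h/M,k)\lesssim k\log n+h^{-d_x}.
$$
Since $n_{I'}\gtrsim nh^d$, the bound in (11) holds for each $U\in\mathcal U_{h/M}$. Lemma B.2(2), at scale $h/M$, extends it to all $V$.

**Step 2: choice of scale.** Fix $u\in(0,1]$ and put
$$
v=\max\{u,b_n^{d_x}\},\qquad h_0=\Big(\frac{\log n+1/v}{n}\Big)^{1/(d+2\alpha)} .
$$
Since $1/v\le\sqrt n$, we have $h_0\le1$ for large $n$. Take the dyadic $h\in[h_0,2h_0)$, which is admissible, and let $k=\lceil uh^{-d_x}\rceil$.

We claim that $h^{-d_x}/k\le1/v$. This is immediate if $u>b_n^{d_x}$. Otherwise
$$
h\ge(nb_n^{d_x})^{-1/(d+2\alpha)}=b_n,
$$
so $k=1$ and $h^{-d_x}\le1/v$. Thus (11) gives
$$
\mathsf N_{h,k}(\Delta V)\lesssim h_0^\alpha\le\varepsilon_n+(nv)^{-\theta}.
$$

At most $k-1$ cubes satisfy $\sup_I|\Delta V|>\mathsf N_{h,k}(\Delta V)$. Their projections onto $\mathcal X$ have total measure at most $(k-1)h^{d_x}<u$. This proves (5). For $u=b_n^{d_x}$ there is no exceptional cube and $(nv)^{-\theta}=b_n^\alpha$, which proves (6) for $q=\infty$.

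**Step 3: integration.** By (5), the decreasing rearrangement of $\sup_a|\Delta V(\cdot,a)|$ is bounded by a multiple of $\varepsilon_n+F(u)$, where $F(u)=(n\max\{u,b_n^{d_x}\})^{-\theta}$. At the critical exponent $q=1/\theta$,
$$
\int_0^1F^{1/\theta}\,du=\frac{1+\log b_n^{-d_x}}n\le\frac{1+\log n}n .
$$
Hence $\|F\|_q\lesssim\varepsilon_n$ for $q\le1/\theta$. For $1/\theta<q<\infty$,
$$
\int_0^1F^q\,du\le\frac{\theta q}{\theta q-1}\,n^{-\theta q}b_n^{d_x(1-\theta q)}=\frac{\theta q}{\theta q-1}\,b_n^{\alpha q+d_x}.
$$
This proves (6). ∎

## C Bounds on Value Function Learning

**Proof of Lemma 4.3.** Put $V=\Phi\widehat Q_{\mathsf t}$. Definition 2.1 and (3) give
$$
\operatorname{osc}V\le\operatorname{osc}\widehat Q_{\mathsf t}\le3+\operatorname{osc}(\widehat{\mathcal P}V).
$$
The laws $\mathcal P(\cdot|w)$ share the component $B_l\,\mathrm{Leb}$, so $\operatorname{osc}(\mathcal PV)\le(1-B_l)\operatorname{osc}V$. Since $\widehat{\mathcal P}-\mathcal P$ annihilates constants,
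$$
\operatorname{osc}\big((\widehat{\mathcal P}-\mathcal P)V\big)\le\|\widehat{\mathcal P}-\mathcal P\|_{\rm op}\operatorname{osc}V .
$$
Therefore $\operatorname{osc}V\le3+(1-B_l/2)\operatorname{osc}V$, which rearranges to the claim. ∎

## D Main Results

**Proof of Lemma 4.1.** We have
$$
Q-Q_{\mathsf t}=(Q-\mathcal T_{\mathsf t}Q)+\gamma\mathcal P(\Phi Q-\Phi Q_{\mathsf t}).
$$
Put $G=\|\mathcal P(\Phi Q-\Phi Q_{\mathsf t})\|_\infty$. This identity and Definition 2.1 imply
$$
|\Phi Q-\Phi Q_{\mathsf t}|(x)\le\sup_a|Q-\mathcal T_{\mathsf t}Q|(x,a)+\gamma G .
$$
Applying $\mathcal P$ gives $G\le\Sigma\|Q-\mathcal T_{\mathsf t}Q\|_{1,\infty}+\gamma G$. Solve for $G$ and substitute into the identity. ∎

**Proof of Theorem 4.3.** Apply Theorem 4.1 to both kernels. The function $\widehat r-r_0$ is $\widehat{\mathcal R}-\mathcal R$ applied to the identity on $[0,1]$. Also $\|\Phi\widehat Q_{\mathsf t}\|_\infty\le(1-\gamma)^{-1}$. By (4), with probability at least $1-4/n$, all residuals have $L^2(\mu)$ norm $\lesssim n^{-\theta}/(1-\gamma)$. On the complementary event they are bounded by $(1-\gamma)^{-1}$. Since $2\theta<1$, taking expectations proves the claim. ∎

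**Proof of Theorem 4.4.** Work on the events of Theorems 4.1 and 4.2 for both kernels. Their intersection has probability at least $1-8/n$.

By (6) with $q=\infty$, Lemma 4.3 applies for large $n$. Subtracting a constant from $\Phi\widehat Q_{\mathsf t}$ does not change (4), so we may treat it there as a function bounded by $3/B_l$. Uniformly over tasks, we obtain
$$
\|\widehat Q_{\mathsf t}-\mathcal T_{\mathsf t}\widehat Q_{\mathsf t}\|_{L^2(\mu)}\lesssim n^{-\theta},\qquad
\|\widehat Q_{\mathsf t}-\mathcal T_{\mathsf t}\widehat Q_{\mathsf t}\|_{q,\infty}\lesssim\varepsilon_n+b_n^{\alpha+d_x/q}.
$$
At $q=1$, the second bound is $O(\varepsilon_n)$. Lemma 4.1 now gives both claims on this event. The complement contributes at most $8/(n(1-\gamma))$. ∎

**Proof of Theorem 4.5.** Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. For an integer $1/h$, divide $\mathcal W$ into cubes $I$ of side $h$, and let $\psi_I$ be $\psi$ translated and rescaled to $I$. There are $N_x=h^{-d_x}$ state cubes, and $N_a=h^{-d_a}$ cubes $I$ lie above each of them.

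Each perturbation of the transition density below is a sum of disjointly supported smooth bumps of height $O(c_0h^\alpha)$, with derivatives of order $j$ bounded by $O(c_0h^{\alpha-j})$. Its Hölder norm is therefore $O(c_0)$. We fix $c_0\in(0,1/10]$ small enough that all the models belong to $\mathfrak E_\alpha$.

In both constructions, $R$ and $X'$ are conditionally independent given $W$, and the reward law is fixed. The observed rewards thus carry no information about the unknown parameter.

*Part 1, Step 1: reduction to an integral of maxima.* Take $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(t)=2t-1$ on $[0,1]$. Let the reward density at $y\in[0,1]$ be $1+c_0\varphi(x_1)\varphi(y)$, so that $r_0=\frac12+\frac{c_0}6\varphi(x_1)$. For $\zeta_I\in\{0,1\}$, take the transition density
$$
p(y|w)=1+f(w)\varphi(y_1),\qquad f=c_0h^\alpha\sum_I\zeta_I\psi_I .
$$
Put $V^*=\max_aQ^*$, $\bar V=\int V^*$ and $\lambda=\int\varphi(x_1)V^*(x)\,dx$. The Bellman equation reads
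$$
Q^*=r_0+\gamma\bar V+\gamma\lambda f .
$$

Maximize over $a$ and integrate against $\varphi(x_1)$. This gives $|\lambda-c_0/18|\le h^\alpha|\lambda|$, so $\lambda=c_0/18+O(h^\alpha)$ is positive for small $h$. Integrating against $1$ instead gives
$$
(1-\gamma)\bar V=\tfrac12+\gamma\lambda\int\max_af\,dx .
$$
Let $\bar Z$ be the fraction of state cubes above which some $\zeta_I$ equals one, and let $c_\psi=\int\max_a\psi\,dx$. Then $\int\max_af\,dx=c_0c_\psi h^\alpha\bar Z$. Consequently,
$$
\Theta:=\frac{1-\gamma}{\gamma^2h^\alpha}\Big(\int Q^*-\frac1{2(1-\gamma)}\Big)=\lambda c_0c_\psi\bar Z+\frac{1-\gamma}{\gamma}\,\lambda h^{-\alpha}\int f. \tag{12}
$$

*Step 2: two priors.* Put $m=4d_x+1$. Let $\nu_0$ and $\nu_1$ give mass $2^{1-m}\binom mt$ to the even and to the odd integers $t\in[0,m]$, respectively. Their moments of order less than $m$ agree, because the $m$th finite difference annihilates polynomials of degree less than $m$.

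Under prior $i$, draw $t\sim\nu_i$ independently for each state cube. Then draw the $N_a$ variables $\zeta_I$ above that cube independently from $\mathrm{Bernoulli}(t/N_a)$. As $h\to0$, Chebyshev's inequality gives
$$
\bar Z\to z_i:=1-\sum_t\nu_i(t)e^{-t}\ \text{ in probability},\qquad z_1-z_0=2^{1-m}(1-e^{-1})^m>0 .
$$
Also $\mathbb E[h^{-\alpha}\int f]\le m/N_a\to0$. By (12), under prior $i$,
$$
\Theta\to c_1z_i\ \text{ in probability},\qquad c_1=c_0^2c_\psi/18, \tag{13}
$$
uniformly in $\gamma\in[1/2,1)$.

*Step 3: the priors are indistinguishable.* Choose
$$
1/h=\Big\lceil\Big(\frac{n}{c_2\log n}\Big)^{1/(d+2\alpha)}\Big\rceil,\qquad c_2=\frac1{8(d+2\alpha)} .
$$
First let the sample size be $\mathrm{Poisson}(2n)$, and write $\mathbb E_0$ for expectation under $f=0$. The likelihood ratio for setting $\zeta_I=1$ is
$$
\Lambda_I=\prod_{i:W_i\in I}\big(1+c_0h^\alpha\psi_I(W_i)\varphi(X'_{i,1})\big).
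$$
Under $f=0$, these ratios are independent with mean one. For large $n$, their common variance satisfies
$$
\chi\le\exp(2nh^{d+2\alpha})\le n^{2c_2}\le h^{-1/2}.
$$
In particular, $\chi/N_a\le h^{1/2}$.

Given $t$, the likelihood ratio of the data above one state cube is $L_t=\prod_I\big(1+\frac t{N_a}(\Lambda_I-1)\big)$. It satisfies $\mathbb E_0L_tL_{t'}=(1+tt'\chi/N_a^2)^{N_a}$. Since the moments of order less than $m$ cancel,
$$
\mathbb E_0\Big(\sum_t(\nu_0-\nu_1)(t)L_t\Big)^2
=\sum_{j\ge m}\binom{N_a}j\frac{\chi^j}{N_a^{2j}}\Big(\sum_t(\nu_0-\nu_1)(t)\,t^j\Big)^2
\le\sum_{j\ge m}\frac{(m^2h^{1/2})^j}{j!}\lesssim h^{m/2}.
$$
The two mixtures for one state cube are thus $O(h^{m/4})$ apart in total variation. Different state cubes are independent under either prior, so the full mixtures are $O(h^{m/4-d_x})=O(h^{1/4})$ apart.

The Poisson sample size is independent of the parameter, and it is at least $n$ with probability tending to one. The two mixtures for exactly $n$ observations are therefore $o(1)$ apart as well.

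*Step 4: conclusion of Part 1.* Any $\widehat Q$ defines $\widehat\Theta$ by replacing $Q^*$ with $\widehat Q$ in the definition of $\Theta$. Test between the priors by choosing the $c_1z_i$ nearest to $\widehat\Theta$. By Step 3, this test errs with probability at least $1/2-o(1)$ under one of the priors. By (13), under that prior,
$$
\mathbb P\big(|\widehat\Theta-\Theta|\ge c_1(z_1-z_0)/4\big)\ge\tfrac12-o(1).
$$
Finally, $\|\widehat Q-Q^*\|_{L^1}\ge\gamma^2h^\alpha|\widehat\Theta-\Theta|/(1-\gamma)$ and $h^\alpha\asymp\varepsilon_n$. This proves Part 1.

*Part 2.* The reward in Part 1 is a fixed known function, and $\|\cdot\|_{q,\infty}\ge\|\cdot\|_{L^1(\mathcal W)}$. This gives the first term.

For the second term, take $1/h=\lceil1/b_n\rceil$ and $I_0=[0,h]^d$. Fix a nonzero $\phi\in C_c^\infty((0,1)^{d_x})$ with $\int\phi=0$ and $|\phi|\le1$. Let $\phi_J$ be its copy on the state cube $J$. For $v\in\{0,1\}^{N_x}$, take uniformly distributed rewards and the transition density
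$$
p_v(y|w)=1+c_0h^\alpha\psi_{I_0}(w)g_v(y),\qquad g_v=\sum_Jv_J\phi_J .
$$
Since $\mathrm{KL}\le\chi^2$ and $h\le b_n$, the divergence of the sample law under $v$ from that under $0$ is at most $nc_0^2h^{2\alpha+d}\le c_0^2N_x$.

Let $\mathcal V\subset\{0,1\}^{N_x}$ be the set from Lemma E.2(iv). For distinct $v,v'\in\mathcal V$, consider the reward
$$
r(x,a)=\tfrac12\big(1+g_v(x)-g_{v'}(x)\big)\in[0,1].
$$
Write $Q^*_{r,v}$ for its optimal value in model $v$. Put $V_v=\max_aQ^*_{r,v}$ and $\lambda_v=\int g_vV_v$. Then
$$
Q^*_{r,v}=r+\gamma\int V_v+\gamma c_0h^\alpha\lambda_v\psi_{I_0}.
$$
Maximizing over $a$ and integrating against $g_v$ gives $|\lambda_v-\int g_vr|\le h^\alpha|\lambda_v|$. The same holds for $v'$ with the same reward. Hence, for large $n$,
$$
\lambda_v-\lambda_{v'}=\tfrac12\int(g_v-g_{v'})^2+O(h^\alpha)\ge\tfrac1{32}\int\phi^2 .
$$

It follows that $Q^*_{r,v}-Q^*_{r,v'}=A+B\psi_{I_0}$ for constants $A$ and $B$ with $B\gtrsim h^\alpha$. For $x\in[h/4,3h/4]^{d_x}$, the function $\psi_{I_0}(x,\cdot)$ takes both of the values $0$ and $1$. Therefore
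$$
\|Q^*_{r,v}-Q^*_{r,v'}\|_{q,\infty}\ge\tfrac B2(h/2)^{d_x/q}\gtrsim h^{\alpha+d_x/q}.
$$

The models indexed by $\mathcal V$ are thus separated by a multiple of $h^{\alpha+d_x/q}$ in the pseudometric $\max_r\|\cdot\|_{q,\infty}$, where $r$ ranges over these finitely many rewards. Since $c_0\le1/10$, Lemma E.2(v) shows that every estimator errs by half this separation with probability at least $1/2$ in some model. As $h\asymp b_n$, this proves Part 2. ∎

## E Auxiliary Results

**Lemma E.1 (S. Chen et al., 2023, Theorem 2).** Let $\nu$ be a distribution on $\mathbb R^D$ with all moments finite and second moment $\mathfrak m^2$. Let $\nu_t$ be the law of $e^{-t}Y+\sigma_tZ$ for $Y\sim\nu$. Suppose that every $\nabla\log\nu_t$, $t\ge0$, is $\Lambda$-Lipschitz with $\Lambda\ge1$.

Run (1) with $\delta\le c/\Lambda$ for a universal $c>0$, and put $T=N\delta$. Suppose that each $s_k$ approximates $\nabla\log\nu_{T-k\delta}$ within $\epsilon$ in $L^2(\nu_{T-k\delta})$. Then, for a universal constant $C$,
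$$
\mathrm{TV}(\mathrm{Law}(y_N),\nu)\le C\Big[\sqrt{\mathrm{KL}(\nu\|\mathcal N(0,I))}\,e^{-T}+\big(\Lambda\sqrt{D\delta}+\Lambda\mathfrak m\delta+\epsilon\big)\sqrt T\Big].
$$

**Lemma E.2 (Standard facts).** For (iv) and (v), see Tsybakov (2009, Chapter 2).

(i) *Volume bound.* A ball of radius $\rho$ in a $D$-dimensional normed space contains an $\epsilon$-net of size at most $(1+2\rho/\epsilon)^D$.

(ii) *Markov's polynomial inequality.* On an interval of length $h$, a polynomial $g$ of degree at most $\ell$ satisfies $\|g'\|_\infty\le2\ell^2\|g\|_\infty/h$.

(iii) *Chernoff bound.* A binomial variable $B$ satisfies $\mathbb P(B\le\mathbb EB/2)\le e^{-\mathbb EB/8}$.

(iv) *Varshamov–Gilbert bound.* For $D\ge8$, the cube $\{0,1\}^D$ contains at least $2^{D/8}$ points with pairwise Hamming distances at least $D/8$.

(v) *Fano's inequality.* Suppose that parameters indexed by a finite set $\mathcal V$ are $2\rho$-separated in a pseudometric. Suppose also that their sample laws have KL divergence at most $\mathcal K$ from a common law. Then, for every estimator, some $v\in\mathcal V$ gives an error of at least $\rho$ with probability at least $1-(\mathcal K+\log2)/\log|\mathcal V|$.
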